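# Interval Regret without Lipschitz Continuity: A Query Hierarchy for Relative-Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical regret bounds of online convex optimization remain valid when Lipschitz continuity and strong convexity are measured relative to a reference function. Classically, one subgradient per round also suffices to attain these bounds on every time interval at once, up to logarithmic factors.

We show that this fails in the relative setting, and we determine by how much. With $k$ deterministic queries in each of $T$ rounds, the unavoidable overhead is $\Theta(T^{1/(4k+2)})$ for relative Lipschitz losses and $\tilde\Theta(T^{1/(k+1)})$ for relative strongly convex losses. A polylogarithmic overhead therefore takes $\Theta(\log T/\log\log T)$ queries per round. If the only query is at the point played, the exponents $1/6$ and $1/2$ persist for randomized algorithms against an oblivious adversary. A second, random query removes the polynomial overhead.

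## 1 Introduction

Online convex optimization (OCO) is a game of $T$ rounds. In round $t$ a player chooses $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^n$ and pays $f_t(x_t)$ for a convex loss $f_t$. In a changing environment, a standard goal is to control the *interval regret*

$$\mathrm{Regret}_I(z):=\sum_{t\in I}\big(f_t(x_t)-f_t(z)\big)$$

for all intervals $I\subseteq[T]$ and all $z\in\mathcal X$. The case $I=[T]$ is the usual, static regret. For Lipschitz losses one can guarantee $O(\sqrt{|I|\log T})$, and for strongly convex losses $O(\log^2T)$, using a single subgradient per round (Wang et al., 2018).

Zhou, Portella, Schmidt and Harvey (2020) extended the static $O(\sqrt T)$ and $O(\log T)$ bounds to losses that are only Lipschitz, or strongly convex, *relative* to a reference function $R$. In analyzing dual averaging, they noticed that the linearization of a relative Lipschitz loss need not be relative Lipschitz. A subgradient satisfies the required inequality only at the point where it was computed.

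That is harmless for static regret. The one-subgradient algorithms for interval regret, however, hand the same subgradient to many learners sitting at different points. Can a better algorithm avoid the difficulty, or does each time scale need its own subgradient?

**Our results.** For deterministic algorithms, each time scale needs its own subgradient. The table shows the overhead over the benchmarks $L\sqrt{K|I|}$ and $L^2/M$. Here $L$ and $M$ are the Lipschitz and strong convexity constants, $K$ is the Bregman diameter, and $k$ is fixed.

| Setting and feedback | Lipschitz | Strongly convex |
|---|---|---|
| Euclidean, one query (known) | $O(\sqrt{\log T})$ | $O(\log^2T)$ |
| Relative, deterministic, $k$ queries | $\Theta(T^{1/(4k+2)})$ | $\tilde\Theta(T^{1/(k+1)})$ |
| Relative, randomized, one query at $x_t$ | $\tilde\Theta(T^{1/6})$ | $\tilde\Theta(\sqrt T)$ |
| Relative, randomized, two queries | $O(\sqrt{\log T})$ | $O(\log^3T)$ |

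The lower bounds are the main contribution. They place no limit on computation or memory, and they hold even if a query reveals the whole local behavior of the loss.

### 1.1 Related Work

Relative Lipschitz continuity is due to H. Lu (2019), and we use relative strong convexity as in H. Lu et al. (2018). Following Zhou et al. (2020), further classical guarantees were carried over to this setting, including adaptive step sizes (Antonakopoulos and Mertikopoulos, 2021) and Polyak step sizes (Kunstner et al., 2026). Eshraghi and Liang (2022) bound dynamic regret under relative smoothness. We know of no earlier bounds on the query complexity of interval regret for relative Lipschitz losses.

Interval regret was developed by Hazan and Seshadhri (2009), Daniely et al. (2015) and Jun et al. (2017). Wang et al. (2018) reduced its cost to one gradient per round, and Zhao et al. (2025) to one projection. Z. Lu and Hazan (2022) trade regret against the number of learners. Their impossibility result concerns one algorithmic technique, whereas ours apply to all algorithms. Our upper bounds adapt the standard tools of this literature.

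The closest lower bounds are for *bandit* feedback. Daniely et al. (2015) rule out near-optimal interval regret for multi-armed bandits, and Z. Lu et al. (2024) restore it with a second, random query. Marinov and Zimmert (2021) and Qian and Wei (2026) study the conflict between static and switching regret for bandits. We show that similar obstructions arise for convex losses with exact subgradients.

Section 4 uses a resisting oracle in the sense of Nemirovsky and Yudin (1983). Section 5 combines the planted-interval argument of Daniely et al. with the secret sharing scheme of Shamir (1979). As in Dragomir et al. (2022), the reference function is built together with the hard losses.

## 2 Formal Definitions

Let $\mathcal X\subseteq\mathbb R^n$ be compact and convex. All losses and the reference function $R$ are finite and convex on an open convex set containing $\mathcal X$, and $R$ is differentiable. Its **Bregman divergence** is

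$$D_R(y,x):=R(y)-R(x)-\langle\nabla R(x),y-x\rangle .$$

**Definition 2.1** (as in Zhou et al., 2020). A convex function $f$ is **$L$-Lipschitz relative to $R$** if

$$\langle g,x-y\rangle\le L\sqrt{2D_R(y,x)}\qquad\forall x,y\in\mathcal X,\ \forall g\in\partial f(x).\tag{1}$$

It is **$M$-strongly convex relative to $R$** if

$$f(y)\ge f(x)+\langle g,y-x\rangle+MD_R(y,x)\qquad\forall x,y\in\mathcal X,\ \forall g\in\partial f(x).\tag{2}$$

**Definition 2.2.** In round $t$, a **$k$-query algorithm** plays $x_t\in\mathcal X$ and then queries $f_t$ at $k$ adaptively chosen points of $\mathcal X$. It receives no other feedback.

Let $\rho_k(T)$ be the infimum of the numbers $\rho$ with the following property. For all $n,\mathcal X,R,L$ and $K\ge\max_{x,y\in\mathcal X}D_R(y,x)$, some deterministic $k$-query algorithm guarantees

$$\mathrm{Regret}_I(z)\le\rho\,L\sqrt{K|I|}\qquad\text{for all } I \text{ and } z$$

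on every sequence of losses satisfying (1). Define $\lambda_k(T)$ in the same way, with the guarantee $\mathrm{Regret}_I(z)\le\lambda L^2/M$ for losses satisfying (1) and (2).

### 2.1 Conventions and Assumptions

Algorithms know $\mathcal X,R,L,M,K$ and $T\ge2$. The losses are fixed before the game. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below are universal.

In the upper bounds, a query returns the value and an arbitrary subgradient. In the lower bounds, a query at $y$ returns the *germ* of $f_t$ at $y$, that is, the class of functions that agree with $f_t$ near $y$. The germ determines the value and the entire subdifferential.

The **$\tau$-epochs** are the consecutive intervals of length $\tau$ that partition $[T]$, the last one possibly shorter. For $\tau\le T$ there are at most $2T/\tau$ of them.

## 3 Mirror Descent on Several Time Scales

A step of online mirror descent (OMD) from $y$ with $g\in\partial f_t(y)$ moves to

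$$y^+\in\arg\min_{x\in\mathcal X}\big(\eta\langle g,x\rangle+D_R(x,y)\big).$$

We run several copies of OMD and give each its own subgradient.

> **Algorithm 1.** Start from any $y_{1,1},\dots,y_{1,k}\in\mathcal X$. In round $t$:
> 1. Play the convex combination $x_t$ of $y_{t,1},\dots,y_{t,k}$ given by Lemma 3.1.
> 2. Query $f_t$ at each $y_{t,i}$.
> 3. Obtain $y_{t+1,i}$ by an OMD step from $y_{t,i}$ with step size $\eta_{t,i}$.

The combination uses sleeping experts (Freund et al., 1997; Daniely et al., 2015). The proofs for this section are in Appendix A.

**Lemma 3.1.** Suppose that points $y_{t,1},\dots,y_{t,N}\in\mathcal X$ are available at the start of each round, and put $\Lambda:=\log(NT^2)$. Each of the following guarantees, for all $I$ and $i$, can be met by playing convex combinations $x_t$ of these points.

- (a) Under (1), $\sum_{t\in I}(f_t(x_t)-f_t(y_{t,i}))\le2L\sqrt{2K\Lambda|I|}$.
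- (b) Under (1) and (2), $\sum_{t\in I}(f_t(x_t)-f_t(y_{t,i}))\le\Lambda L^2/M$.

It suffices to observe either the $N$ values $f_t(y_{t,i})$ or one subgradient at $x_t$.

### 3.1 Interval Regret with Relative Lipschitz Functions

A constant step size serves a range of interval lengths. Spacing $k$ step sizes geometrically gives the following bound.

**Theorem 3.2.** For all $k\ge1$,
$$\rho_k(T)\le\sqrt2\,\Big(T^{1/(4k+2)}+2\sqrt{\log(kT^2)}\Big).$$

### 3.2 Interval Regret with Relative Strongly Convex Functions

Here each copy uses the step sizes $1/(Mj)$ of Zhou et al. (2020) and periodically resets its counter $j$.

**Theorem 3.3.** For all $k\ge1$, $\lambda_k(T)=O\big(k\,T^{1/(k+1)}\log(kT)\big)$.

## 4 Lower Bounds for Deterministic Algorithms

We now show that no other use of $k$ queries improves these exponents.

**Intuition.** Take a cone with apex $0$ and many vertices, each named by a word of length $m$. In each $m$-epoch one vertex is good. A query within distance about $1/m$ of the apex sees only a *decoy*, a linear function that discloses one new letter of the word. Making $m$ independent decoys Lipschitz everywhere would need a Bregman diameter of order $m$. But (1) constrains a decoy only where it is active, so a constant diameter suffices.

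A query farther out could identify the good vertex. The adversary answers it with a *wall*, a piece that hides every possible gain smaller than $1/m$. Such small gains matter on longer intervals, so a scaled copy of the construction can be placed behind the wall. With $k+1$ nested copies, each round leaves one of them unobserved.

The next proposition makes this precise. Its proof is in Appendix C.

**Proposition 4.1.** Let $1\ge\epsilon_1\ge\dots\ge\epsilon_{k+2}>0$ and $\tau_1,\dots,\tau_{k+1}\in[T]$. There are a set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_{k+1}\ni0$ in dimension $O(k^4T)$ and a block-separable reference function $R=\sum_iR_i$, with $R_i\ge0$ and $R_i(0)=0$, such that the following hold.

1. On $\mathcal X_i$, both $R_i$ and $D_{R_i}$ are at most $\Gamma(\epsilon_i^2+\tau_i\epsilon_i\epsilon_{i+1})$, where $1\le\Gamma=O(k\log(k+1))$.
2. For every deterministic $k$-query algorithm there are losses, $3\sqrt{k+1}$-Lipschitz relative to $R$, with $f_t(x_t)\ge0=f_t(0)$ for all $t$. Moreover, for some $i$ there are points $z_I\in\mathcal X$, one per $\tau_i$-epoch and vanishing outside block $i$, such that
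$$\sum_I\mathrm{Regret}_I(z_I)\ge\frac{3\epsilon_iT}{4(k+1)}.\tag{3}$$

### 4.1 Polynomial Overhead with Relative Lipschitz Functions

**Theorem 4.2.** For all $k\ge1$, $\rho_k(T)=\Omega\big(k^{-3}\,T^{1/(4k+2)}\big)$.

*Proof.* Take $m:=\lfloor T^{1/(2k+1)}\rfloor$, $\epsilon_i:=m^{1-i}$ and $\tau_i:=m^{2i-1}$. Then $\tau_i\epsilon_i\epsilon_{i+1}=1$. We may therefore take $K:=2(k+1)\Gamma$, which gives $L\sqrt K=O(k^2)$. By (3), some $\tau_i$-epoch has regret at least
$$\frac{3\epsilon_i\tau_i}{8(k+1)}=\frac{3\sqrt m}{8(k+1)}\sqrt{\tau_i}.\qquad\blacksquare$$

Because (3) sums over all epochs, the same overhead applies to the weaker goal of regret $L\sqrt{KST}$ against comparators with an unknown number $S$ of constant pieces. For one query we obtain the whole trade-off.

**Corollary 4.3.** For each $m\in[T]$ there is an instance with $L,K=O(1)$ on which every deterministic one-query algorithm has a loss sequence with one of these properties:

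- the static regret is at least $3T/(8m)$;
- for every integer $S\le T/m$, the regret against some comparator with at most $2S$ switches is at least $3Sm/16$.

*Proof.* Take $\epsilon=(1,1/m,1/T)$ and $\tau=(m,T)$. If (3) holds with $i=2$, we have the first property. If $i=1$, use $z_I$ on the $S$ epochs with the largest regret and use $0$ elsewhere. $\blacksquare$

OMD with step size $1/m$ has regret $O(Sm+T/m)$ against such comparators, by (5) below. In particular, insisting on $O(\sqrt T)$ static regret forces switching regret $\Omega(S\sqrt T)$ for $S\le\sqrt T$, which is what plain OMD achieves.

### 4.2 Polynomial Regret with Relative Strongly Convex Functions

To obtain strong convexity we add a multiple of the reference function to the losses. The next lemma, proved in Appendix B, first makes that function Lipschitz relative to itself.

**Lemma 4.4.** Suppose that $R\ge0$ everywhere and that $R,D_R\le K$ on $\mathcal X$. Let $h:=R+R^2/(2K)$, so that $0\le h\le2R$ on $\mathcal X$. If $f$ is $L$-Lipschitz relative to $R$, then $f+Mh$ is $M$-strongly convex and $(L+4M\sqrt K)$-Lipschitz relative to $h$.

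**Theorem 4.5.** For all $k\ge1$, $\lambda_k(T)=\Omega\big(k^{-5}\,T^{1/(k+1)}\big)$.

*Proof.* Take $m:=\lfloor T^{1/(k+1)}\rfloor$, $\epsilon_i:=m^{1-i}$ and $\tau_i:=m^i$. Then $R_i,D_{R_i}\le2\Gamma\epsilon_i$. Put $K:=2(k+1)\Gamma$ and $M:=1/(4K)$.

Since $h$ is known, an algorithm run on the losses $f_t+Mh$ is also a $k$-query algorithm for the losses $f_t$, so Proposition 4.1 applies to it. The added term is nonnegative at $x_t$ and at most $\epsilon_i/(2(k+1))$ at $z_I$. The sum in (3) thus remains at least $\epsilon_iT/(4(k+1))$, and some epoch has regret at least
$$\frac{\epsilon_i\tau_i}{8(k+1)}=\frac{m}{8(k+1)}.$$
By Lemma 4.4, the new losses have $L^2/M=O(k^3\log(k+1))$. $\blacksquare$

Combining these theorems with Section 3, a polylogarithmic value of $\rho_k(T)$ or $\lambda_k(T)$ requires $k=\Omega(\log T/\log\log T)$, and this many queries suffice.

## 5 Randomized Algorithms

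### 5.1 One Query at the Point Played

With the standard first-order feedback, randomization does not improve the exponents.

**Theorem 5.1.** There are $\mathcal X,R,L,K$, in dimension $O(T\log^2T)$, with the following property. For every randomized algorithm that queries only $x_t$, there are a fixed loss sequence satisfying (1), an interval $I$ and a point $z$ with
$$\mathbb E\,\mathrm{Regret}_I(z)=\Omega\Big(\frac{T^{1/6}}{\log T}\,L\sqrt{K|I|}\Big).$$
Likewise, there is an instance with losses satisfying (1) and (2) for which
$$\mathbb E\,\mathrm{Regret}_I(z)=\Omega\Big(\frac{\sqrt T}{\log^2T}\cdot\frac{L^2}{M}\Big).$$

A resisting oracle is not available here, and one random query far from the apex would uncover the good vertex. We therefore make the information in a query proportional to its cost. At distance $s$ from the apex, the player sees shares of secrets that take at least about $1/s$ shares to reconstruct. Testing whether an epoch has a good vertex then costs $\Omega(1)$ at every distance. The proof is in Appendix D.1.

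### 5.2 A Second Query

Following the idea of Z. Lu et al. (2024), a second query can be spent on a randomly chosen copy of OMD. The proof is in Appendix D.2.

**Theorem 5.2.** There are randomized two-query algorithms such that, for all $I$ and $z$, the expected regret is $O(L\sqrt{K|I|\log T})$ under (1), and $O((L^2/M)\log^3T)$ under (1) and (2).

## 6 Conclusions and Discussion

Relative and classical Lipschitz continuity give the same static regret, but they differ polynomially once several time scales must be handled with limited feedback. We determined the exponents for every fixed number of deterministic queries.

The bounds leave gaps that are polynomial in $k$ and, in Theorems 4.5 and 5.1, logarithmic in $T$. The hard instances have dimension growing with $T$ and use reference functions designed for the purpose. It would be useful to characterize the reference functions for which one query suffices. We also leave open whether Corollary 4.3 extends to randomized algorithms.

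## References

- K. Antonakopoulos, P. Mertikopoulos. Adaptive first-order methods revisited: convex optimization without Lipschitz requirements. arXiv:2107.08011, 2021.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- N. Eshraghi, B. Liang. Dynamic regret of online mirror descent for relatively smooth convex cost functions. arXiv:2202.12843, 2022.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
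- F. Kunstner, R. D'Orazio, V. S. Portella, A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.
- H. Lu. "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. *INFORMS J. Optim.*, 2019.
- H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- Z. Lu, E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
- Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff, E. Hazan. Adaptive regret for bandits made possible: two queries suffice. *ICLR*, 2024.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
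- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- G. Wang, D. Zhao, L. Zhang. Minimizing adaptive regret with one gradient per iteration. *IJCAI*, 2018.
- P. Zhao, Y.-F. Xie, L. Zhang, Z.-H. Zhou. Efficient methods for non-stationary online learning. *JMLR*, 2025.
- Y. Zhou, V. S. Portella, M. Schmidt, N. J. A. Harvey. Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. *NeurIPS*, 2020.

## A Proofs for Section 3

Put $B:=L\sqrt{2K}$. By (1) and convexity, for $x,y\in\mathcal X$ and $g\in\partial f_t(x)$,
$$-B\le f_t(x)-f_t(y)\le\langle g,x-y\rangle\le B.$$

### A.1 Combining the Copies

**Lemma A.1.** If $f$ satisfies (1) and (2), then $e^{-\alpha f}$ is concave on $\mathcal X$ for $\alpha:=M/L^2$.

*Proof.* Let $g\in\partial f(x)$ and suppose $a:=\langle g,x-y\rangle\ge0$. Then (1) and (2) give $f(y)\ge f(x)-a+\alpha a^2/2$. Since $\log(1+b)\ge b-b^2/2$ for $b\ge0$,
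$$e^{-\alpha f(y)}\le e^{-\alpha f(x)}(1+\alpha a).\tag{4}$$

Let $\varphi:[0,1]\to\mathbb R$ be the restriction of $e^{-\alpha f}$ to a segment, and let $\ell$ be its chord. Orient the segment so that $\ell'\ge0$. Suppose $\varphi-\ell$ has a negative minimum at $u\in(0,1)$. Then $\varphi'_-(u)\le\ell'\le\varphi'_+(u)$, while convexity of $f$ gives $\varphi'_-(u)\ge\varphi'_+(u)$. Hence $\varphi'(u)=\ell'\ge0$. So (4) applies from $u$ to $1$ and yields
$$\varphi(1)\le\varphi(u)+\ell'\cdot(1-u)<\ell(1)=\varphi(1),$$
a contradiction. $\blacksquare$

*Proof of Lemma 3.1.* Keep a weight $\omega_{I,i}$, initially $1$, for each interval $I$ and index $i$. Play $x_t=\sum_ip_{t,i}y_{t,i}$, where $p_{t,i}\propto\sum_{I\ni t}\theta_I\omega_{I,i}$ and $\theta_I$ is specified below. Only weights with $t\in I$ are updated in round $t$. Write $g_t$ for a subgradient at $x_t$.

(a) Let $\theta_I:=\min\{1/2,\sqrt{\Lambda/|I|}\}$. According to the feedback, let
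$$r_{t,i}:=\sum_jp_{t,j}f_t(y_{t,j})-f_t(y_{t,i})\qquad\text{or}\qquad r_{t,i}:=\langle g_t,x_t-y_{t,i}\rangle .$$
In both cases $|r_{t,i}|\le B$, $\sum_ip_{t,i}r_{t,i}=0$, and $r_{t,i}\ge f_t(x_t)-f_t(y_{t,i})$.

Multiply $\omega_{I,i}$ by $1+\theta_Ir_{t,i}/B$. This preserves the total weight, so $\log\omega_{I,i}\le\Lambda$. Using $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, we get
$$\sum_{t\in I}r_{t,i}\le B\big(\Lambda/\theta_I+\theta_I|I|\big).$$
If $|I|\ge4\Lambda$, the right side equals $2B\sqrt{\Lambda|I|}$. Otherwise the trivial bound $B|I|$ suffices.

(b) Let $\theta_I:=1$, and multiply $\omega_{I,i}$ by
$$\gamma_{t,i}:=\frac{e^{-\alpha f_t(y_{t,i})}}{\sum_jp_{t,j}e^{-\alpha f_t(y_{t,j})}}\qquad\text{or}\qquad\gamma_{t,i}:=1+\alpha\langle g_t,x_t-y_{t,i}\rangle .$$
In both cases $\sum_ip_{t,i}\gamma_{t,i}=1$. Lemma A.1 gives $\gamma_{t,i}\ge e^{\alpha(f_t(x_t)-f_t(y_{t,i}))}$, by Jensen's inequality in the first case and the tangent inequality in the second. The total weight is again preserved, and $\log\omega_{I,i}\le\Lambda$ proves the claim. $\blacksquare$

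### A.2 Proofs of Theorems 3.2 and 3.3

We recall the standard one-step bound. Optimality of $y^+$ and the three-point identity give
$$\eta\langle g,y^+-z\rangle\le D_R(z,y)-D_R(z,y^+)-D_R(y^+,y).$$
By (1), $\eta\langle g,y-y^+\rangle\le D_R(y^+,y)+\eta^2L^2/2$. Adding these,
$$\langle g,y-z\rangle\le\frac{D_R(z,y)-D_R(z,y^+)}{\eta}+\frac{\eta L^2}{2}.\tag{5}$$

*Proof of Theorem 3.2.* Let $m:=T^{1/(2k+1)}$, and give copy $i$ the constant step size $\sqrt{2K}/(Lm^i)$. By (5), its regret on $I$ is at most $\frac B2(m^i+|I|/m^i)$. This is at most $B\sqrt{m|I|}$ when $m^{2i-1}\le|I|\le m^{2i+1}$. These ranges cover $[m,T]$, and for $|I|\le m$ we have $B|I|\le B\sqrt{m|I|}$. Now add the bound of Lemma 3.1(a). $\blacksquare$

*Proof of Theorem 3.3.* Let $m:=\lceil T^{1/(k+1)}\rceil$. In the $j$-th round of each $m^i$-epoch, copy $i$ uses step size $1/(Mj)$. By (2) and (5), its regret in that round is at most
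$$M(j-1)D_R(z,y)-MjD_R(z,y^+)+\frac{L^2}{2Mj}.$$
Its regret on any prefix of an epoch is therefore at most $\frac{L^2}{2M}(1+\log T)$. Also, (1) and (2) bound the regret of any point in a single round by $L^2/(2M)$.

Traverse $I$ from the left. Take single rounds until an $m$-epoch begins, then $m$-epochs until an $m^2$-epoch begins, and so on up to $m^k$-epochs. Stop when $I$ ends. This gives at most $(k+1)m$ pieces, each a single round or a prefix of an epoch. Apply Lemma 3.1(b) to each prefix and sum. $\blacksquare$

## B Constructing Reference Functions

Both lower bounds use the following domain. Let $q\ge2$, let $A$ be a finite set of positions, and let $\Sigma\subseteq[q]^A$ be a nonempty set of words. Given $\delta\in(0,1)$, choose unit vectors $w_\sigma$ with $|\langle w_\sigma,w_{\sigma'}\rangle|\le\delta$ for $\sigma\ne\sigma'$. Random sign vectors and Hoeffding's inequality provide these in dimension $O(\delta^{-2}\log(2|\Sigma|))$. Define
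$$v_\sigma:=\big(1,\ w_\sigma,\ (\mathbf 1[\sigma_u=a])_{u\in A,\,a\in[q]}\big),\qquad\mathcal C:=\operatorname{conv}\big(\{0\}\cup\{v_\sigma:\sigma\in\Sigma\}\big).$$

Write the coordinates of a point as $(s,w,c)$, and let $\pi_\sigma:=\langle w_\sigma,w\rangle$. Checking the vertices shows that on $\mathcal C$, for all $u,a,\sigma$,
$$c_{u,a}\ge0,\qquad\sum_ac_{u,a}=s,\qquad\|w\|_2\le s,\qquad-\delta s\le\pi_\sigma\le c_{u,\sigma_u}+\delta s.\tag{6}$$

Let $Q:=\frac12(s^2+\|w\|_2^2)$. The linear functions $\pm s$ and $\pm\pi_\sigma$ are $1$-Lipschitz relative to $Q$. On $\epsilon\mathcal C$ we have $Q,D_Q\le3\epsilon^2$. The next lemma controls the coordinates $c_{u,a}$ near the apex.

**Lemma B.1.** Let $\emptyset\ne A'\subseteq A$ and $r>0$. Let $N$ be the number of distinct restrictions of words of $\Sigma$ to $A'$, and put $\nu:=\log(N+q|A'|)$. There is a differentiable convex function $H\ge0$ on the whole space, with $H(0)=0$, such that:

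- (i) $H,D_H\le60\,\nu r\epsilon$ on $\epsilon\mathcal C$, for every $\epsilon\in(0,1]$;
- (ii) if $x,y\in\mathcal C$, $s(x)\le r$, $u\in A'$ and $a\in[q]$, then $|c_{u,a}(x)-c_{u,a}(y)|\le2\sqrt{2D_{Q+H}(y,x)}$.

*Proof.* In this proof, $c$ denotes only the coordinates with $u\in A'$. Let $V$ be the matrix whose $e^\nu$ columns are the $N$ distinct vectors $c(v_\sigma)$ and the $q|A'|$ standard basis vectors. Put $p:=1+1/\nu\in(1,2)$, and define the norm
$$\|c\|:=\min\{\|\mu\|_p:V\mu=c\}.$$

On $\mathcal C$ we have $\|c\|\le s$. If $V\mu=c$, then $\|c\|_\infty\le\|\mu\|_1\le e\|\mu\|_p$, so $\|c\|_\infty\le e\|c\|$. The dual norm $\theta\mapsto\|V^\top\theta\|_{p/(p-1)}$ is strictly convex, so $\|\cdot\|$ is differentiable away from $0$.

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Applying this to minimizing vectors $\mu$ shows that $\frac12\|\cdot\|^2$ is $(1/\nu)$-strongly convex with respect to $\|\cdot\|$.

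Let $\psi(b):=b^2/2$ for $b\le2r$, and $\psi(b):=2rb-2r^2$ for $b>2r$. Set $H:=e^2\nu\,\psi(\|c\|)$. This function is convex, differentiable, and $2e^2\nu r$-Lipschitz with respect to $\|\cdot\|$. Hence $H,D_H\le8e^2\nu r\epsilon$ on $\epsilon\mathcal C$, which proves (i).

For (ii), suppose first that $s(y)\le2r$. Then both points lie in the quadratic range of $\psi$, so
$$D_H(y,x)\ge\tfrac{e^2}{2}\|c(y)-c(x)\|^2\ge\tfrac12\|c(y)-c(x)\|_\infty^2 .$$
Otherwise $s(y)>2s(x)$, and (6) gives
$$|c_{u,a}(x)-c_{u,a}(y)|\le s(y)\le2\big(s(y)-s(x)\big)\le2\sqrt{2D_Q(y,x)}.\qquad\blacksquare$$

*Proof of Lemma 4.4.* Strong convexity is immediate. Direct calculation gives
$$D_h(y,x)=\Big(1+\frac{R(x)}K\Big)D_R(y,x)+\frac{(R(y)-R(x))^2}{2K}\ \ge\ D_R(y,x).$$
So $f$ is $L$-Lipschitz relative to $h$. Using $D_R\le\sqrt{KD_R}$, we also have
$$\langle\nabla R(x),x-y\rangle=R(x)-R(y)+D_R(y,x)\le2\sqrt K\sqrt{2D_h(y,x)}.$$
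Since $\nabla h(x)$ is $\nabla R(x)$ times a number in $[1,2]$, the function $h$ is $4\sqrt K$-Lipschitz relative to itself. $\blacksquare$

## C Proof of Proposition 4.1

**The geometry.** Put $q:=16(k+1)$ and $\delta:=1/q$. For each level $i\in[k+1]$, let $\mathcal C_i$ be the domain of Appendix B with word set $[q]^{\tau_i}$, and let $\mathcal X_i:=\epsilon_i\mathcal C_i$. Write $s_i,c^i,\pi^i_\sigma,Q_i$ for the corresponding functions of block $i$. The total dimension is $O(kq^2T\log q)=O(k^4T)$.

Let $R_i:=Q_i+H_i$, where $H_i$ is given by Lemma B.1 with $A'=[\tau_i]$ and $r=3q\epsilon_{i+1}$. Here $\nu\le2\tau_i\log q$, so Part 1 holds with $\Gamma:=360\,q\log q$.

**The adversary.** We simulate the algorithm. Consider round $t$, and let $u_i$ be the position of $t$ in its $\tau_i$-epoch. After $x_t$ is played, use (6) to choose for each $i$ a letter $a_i$ with $c^i_{u_i,a_i}(x_t)\le s_i(x_t)/q$. Define the decoy
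$$d_i:=\frac{s_i}q-c^i_{u_i,a_i},$$
which satisfies $d_i(x_t)\ge0$. Define the affine pieces
$$\ell_i:=\sum_{j<i}d_j+\frac{4s_i}q-\beta_i\quad(i\le k+1),\qquad\ell_{k+2}:=\sum_{j\le k+1}d_j .$$

At the start of the round, $\beta_i=\epsilon_{i+1}$ and only $\ell_{k+2}$ is *exposed*. When a query $y$ arrives, consider the unexposed pieces that attain $\max_i\ell_i(y)$. If there are any, expose one of them, and increase $\beta_i$ by $\epsilon_{i+1}/k$ for each of the others. Now every unexposed piece is strictly below the maximum at $y$. Answer with the germ of $\max_i\ell_i$ at $y$.

After $k$ queries, each $\beta_i$ lies in $[\epsilon_{i+1},2\epsilon_{i+1}]$, and at least one level is still unexposed.

**The losses.** Once all $T$ rounds have been simulated, the letters $a_i$ chosen during a $\tau_i$-epoch form a word. Pad the word arbitrarily if the epoch is short. For round $t$, let $\sigma$ be the word of its $\tau_i$-epoch, so that $\sigma_{u_i}=a_i$, and put
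$$\ell_i^-:=\sum_{j<i}d_j+\frac{3s_i}q-\pi^i_\sigma-\beta_i .$$
By (6), $\ell_i^-\le\ell_i$ on $\mathcal X$. Let $f_t$ be the maximum of $\ell_i$ over the exposed $i$ and of $\ell_i^-$ over the unexposed $i$.

A piece never changes after it is exposed, and all other pieces only decrease on $\mathcal X$. Thus every answer given was the germ of $f_t$. As the algorithm is deterministic, running it on the fixed sequence $f_1,\dots,f_T$ reproduces the simulation.

**Relative Lipschitz continuity.** Fix $x,y\in\mathcal X$, and suppose that piece $b$ attains $f_t(x)$. For $i<b$ we have $\ell_i^-(x)\le f_t(x)\le\ell_b(x)$. The blocks after $i$ contribute at most $\sum_{j>i}4s_j/q\le\epsilon_{i+1}$ to $\ell_b$. Cancelling $\sum_{j<i}d_j$, we find that at $x$,
$$\frac{3s_i}q-\pi^i_\sigma-\beta_i\le\frac{s_i}q-c^i_{u_i,a_i}+\epsilon_{i+1}.$$
By (6), $\pi^i_\sigma\le c^i_{u_i,a_i}+s_i/q$. It follows that
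$$s_i(x)\le q(\beta_i+\epsilon_{i+1})\le3q\epsilon_{i+1}.$$

So Lemma B.1(ii) applies at $x$ to every decoy in piece $b$. Let $g$ be the gradient of that piece. Each block $i<b$ contributes at most $(2+1/q)\sqrt{2D_{R_i}(y,x)}$ to $\langle g,x-y\rangle$. Block $b$, if $b\le k+1$, contributes at most $(1+4/q)\sqrt{2D_{R_b}(y,x)}$. By Cauchy–Schwarz,
$$\langle g,x-y\rangle\le3\sqrt{k+1}\,\sqrt{2D_R(y,x)}.$$
Every subgradient of $f_t$ at $x$ is a convex combination of such gradients, so (1) holds.

**The regret.** We have $f_t(x_t)\ge\ell_{k+2}(x_t)\ge0$ and $f_t(0)=0$. Some level $i$ is unexposed in at least $T/(k+1)$ rounds. For a $\tau_i$-epoch $I$ with word $\sigma$, let $z_I$ equal $\epsilon_iv_\sigma$ in block $i$ and $0$ elsewhere. For $t\in I$, the pieces of $f_t$ at $z_I$ are bounded as follows.

- A piece $b<i$ equals $-\beta_b\le-\epsilon_i$.
- A piece $b>i$ is at most $d_i(z_I)=-(1-1/q)\epsilon_i$.
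- Piece $i$ is at most $4\epsilon_i/q$ if it is exposed, and at most $-(1-3/q)\epsilon_i$ otherwise.

Hence $f_t(z_I)\le\epsilon_i\big(4/q-\mathbf 1[i\text{ is unexposed in round }t]\big)$. Summing over $t$ gives
$$\sum_I\mathrm{Regret}_I(z_I)\ge\epsilon_iT\Big(\frac1{k+1}-\frac4q\Big)=\frac{3\epsilon_iT}{4(k+1)}.\qquad\blacksquare$$

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

**The instance.** Let $m=2^J\in[2,T]$, to be chosen later. Put $\kappa:=1/(4J)$ and $b_j:=2^j/m$ for $0\le j\le J$. Fix a prime $q\in[8m/\kappa,16m/\kappa]$.

A word $\sigma$ is given by polynomials $P_0,\dots,P_J$ over $\mathbb F_q$ with $\deg P_j<1/b_j$. Its letter at position $(j,u)\in\{0,\dots,J\}\times[m]$ is $P_j(u)$. Let $\mathcal X:=\mathcal C$ for this set of words, with $\delta:=\kappa/2$. The dimension is $O(m^2\log^2m)$.

Define
$$W_j(s):=\frac s4+\kappa\sum_{i=1}^j(s-b_i),\qquad W:=\max_{0\le j\le J}W_j .$$
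The slope of each $W_j$ lies in $[1/4,1/2]$. For a word $\sigma$ and $u\in[m]$, abbreviate $c_j:=c_{(j,u),P_j(u)}$ and set
$$f_{\sigma,u}:=\max\Big\{\max_{0\le j\le J}\big(W_j(s)-c_j\big),\ \ W(s)-\kappa(s+b_0)-\pi_\sigma\Big\}.$$
Then $f_{\sigma,u}(0)=0$. Moreover, for all $x\in\mathcal X$,
$$f_{\sigma,u}(x)\ge W_J(s)-s\ge W_J(1)-1=f_{\sigma,u}(v_\sigma),\qquad f_{\sigma,u}(v_\sigma)\le-\tfrac12.\tag{7}$$

**The reference function.** Let $R:=Q+\sum_jH_j$, where $H_j$ is given by Lemma B.1 with $A'=\{j\}\times[m]$ and $r=14b_j$. Here $\nu=O(b_j^{-1}\log q)$, so $R,D_R\le K$ for some $K\ge1$ with $K=O(\log^2m)$.

Suppose that $W_j(s)-c_j$ attains the maximum at $x$. Comparing it with the last piece and using (6) gives
$$W(s)-W_j(s)\le\kappa(3s/2+b_0).$$
If $j\le J-2$, the left side is at least $W_{j+2}(s)-W_j(s)=\kappa(2s-6b_j)$, so $s\le14b_j$. If $j\ge J-1$, then $s\le1\le14b_j$ anyway. Lemma B.1(ii) therefore applies to $c_j$ at $x$. The last piece involves only $s$ and $\pi_\sigma$. It follows that every $f_{\sigma,u}$ is $3$-Lipschitz relative to $R$.

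**What a query reveals.** Call level $j$ *visible* at $x$ if $j=0$ or $b_j\le2s(x)$. Let $j(x)$ be the largest $j$ with $b_j\le s(x)$, or $0$ if there is none. This level is visible, and $W_{j(x)}(s)=W(s)$. Call $x$ *typical* if $c_{j(x)}(x)\le\kappa s/2$. At a typical point,
$$f_{\sigma,u}(x)\ge W(s)-\kappa s/2\ge0.\tag{8}$$

By (6), the last piece is at most $W(s)-\kappa s/2-\kappa b_0$. The piece of an invisible level $j$ is at most
$$W_j(s)\le W(s)-\kappa(b_j-s)<W(s)-\kappa s .$$
So at a typical point all these pieces are strictly below the maximum. The letters $P_j(u)$ of the visible levels therefore determine whether $x$ is typical and, if it is, the germ of $f_{\sigma,u}$ at $x$.

**Two distributions.** Let $f_t:=f_{\sigma_t,u(t)}$, where $u(t)$ is the position of $t$ in its $m$-epoch. Under $\mathbb P_0$, the words $\sigma_t$ are independent and uniform. For a full epoch $I$, define $\mathbb P_I$ in the same way, except that a single uniform word $\sigma$ is used throughout $I$. Let $E_I$ be the event that $x_t$ is typical for all $t\in I$ and that $\sum_{t\in I}s(x_t)\le1/2$.

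We claim that $\mathbb P_0(E_I)=\mathbb P_I(E_I)$. Fix the algorithm's random choices and the losses before $I$, and simulate each round of $I$ as follows.

1. Compute $x_t$. Abort if the running sum of $s(x_t)$ exceeds $1/2$.
2. Read the letters of the visible levels. Abort if $x_t$ is not typical.
3. Give the resulting germ to the algorithm.

The event $E_I$ occurs exactly when the simulation does not abort. A level $j\ge1$ is read only when $s(x_t)\ge b_j/2$, hence at most $1/b_j$ times. Level $0$ is read at most $m=1/b_0$ times. The values of a uniform polynomial of degree less than $1/b_j$ at up to $1/b_j$ distinct points are independent and uniform. So under both distributions each letter read is uniform given the earlier ones, which proves the claim.

**The regret.** Suppose first that $\mathbb P_0(E_I)\ge1/2$ for some full epoch $I$. Under $\mathbb P_I$, each round of $I$ has nonnegative regret against $v_\sigma$ by (7). On $E_I$, each has regret at least $1/2$ by (7) and (8). Thus
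$$\mathbb E_I\,\mathrm{Regret}_I(v_\sigma)\ge m/4.\tag{9}$$

Suppose instead that $\mathbb P_0(E_I)<1/2$ for every full epoch. Under $\mathbb P_0$, the word $\sigma_t$ is independent of $x_t$, so $\mathbb E_0[c_j(x_t)\mid x_t]=s(x_t)/q$. By Markov's inequality, a round is atypical with probability at most $2/(\kappa q)\le1/(4m)$. Hence, in each full epoch, $\sum_{t\in I}s(x_t)$ exceeds $1/2$ with probability at least $1/4$, and its mean is at least $1/8$. The piece $j=0$ gives
$$\mathbb E_0f_t(x_t)\ge\Big(\frac14-\frac1q\Big)\mathbb E_0s(x_t)\ge\frac18\,\mathbb E_0s(x_t).$$
Summing over all rounds,
$$\mathbb E_0\,\mathrm{Regret}_{[T]}(0)\ge\frac{\lfloor T/m\rfloor}{64}\ge\frac T{128m}.\tag{10}$$

In either case, averaging yields a fixed loss sequence and a fixed comparator for which the bound holds. For the first assertion of the theorem, take $m\in[T^{1/3},2T^{1/3})$. Both (9) and (10) are then $\Omega(T^{1/6})$ times the square root of the interval length, and $L\sqrt K=O(\log T)$.

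For the second assertion, take $m\in[\sqrt T,2\sqrt T)$. Add the known function $Mh$ of Lemma 4.4 to every loss, with $M:=1/(16K)$. Since $h\ge0$, $h(0)=0$ and $Mh\le1/8$, bound (10) is preserved and (9) becomes $m/8$. Both are $\Omega(\sqrt T)$, while the new losses have $L^2/M=O(\log^2T)$. $\blacksquare$

### D.2 Proof of Theorem 5.2

Run $N:=\lceil\log_2T\rceil+1$ copies of OMD, indexed by $i=0,\dots,N-1$. In each round, query $x_t$ and use that subgradient in Lemma 3.1. Then select one copy uniformly at random, query its point, and update only that copy.

The selection is independent of the current points, and the losses are fixed. So the expected regret of a copy on an interval is $N$ times its expected regret on the rounds of that interval in which it is selected.

Under (1), give copy $i$ the step size $\eta_i:=\sqrt{2NK}/(L2^{i/2})$. By (5), its expected regret on $I$ is at most $NK/\eta_i+\eta_iL^2|I|/2$. For $|I|\le2^i<2|I|$ this is $O(L\sqrt{NK|I|})$. Adding Lemma 3.1(a) proves the first bound.

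Under (1) and (2), let copy $i$ use step size $1/(Mj)$ at its $j$-th update within each $2^i$-epoch. As in Appendix A.2, its expected regret on such an epoch is $O(N(L^2/M)\log T)$. Every interval is a disjoint union of $O(\log T)$ such epochs. Applying Lemma 3.1(b) to each proves the second bound. $\blacksquare$
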